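# When to Request the Fresh Model: Client Drift under Timely Update Dissemination

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous Federated Learning (FL) with timely update dissemination, a device downloads the current global model during local training and merges it into its own. Existing convergence bounds do not depend on when this request is made. We determine its effect when $m$ devices with strongly convex losses upload in a fixed cyclic order. The client drift is proportional to an explicit amplification factor $\rho$, with matching upper and lower bounds. Let $\alpha$ be the server's mixing weight and $N\approx\alpha m$. Without requests, $\rho$ has order $N$. A request halfway through training leaves this order unchanged, and a slightly different slot can raise it to $N^2$. The best slot shared by all devices gives $N^{2/3}$, and $r$ shared slots give $N^{2/(r+2)}$. Personalized slots preserve the training objective exactly when no two devices request the same version. Under that constraint, one request per device attains $\rho=O(1)$, which no number of requests improves by more than a constant.

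## 1 Introduction

FL trains a common model on data that remain on edge devices. Asynchronous FL avoids waiting for slow devices by mixing each upload into the global model on arrival [3]. The cost is that devices train on outdated models. With non-identically distributed data, each device also pulls the model toward its own optimum, which is known as client drift.

FedASMU [1, 2] uses spare downlink capacity against these problems. Once per local job, a device requests the current global model and forms a convex combination with its local one. Jia et al. [1] argue that an early request brings little new information, while a late one leaves little time to use it. They select a slot for each device by reinforcement learning. Their convergence bound, however, is the same for every slot.

We ask what the request slot does to client drift. The answer is not a smooth trade-off between early and late. Under cyclic arrivals, server-side mixing links each device to its predecessor, so the system behaves like a directed ring. A request adds a chord to this ring, and its value depends on the arithmetic of the chord's length.

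| Request policy | Order of $\rho$ |
|---|---|
| No request, or a request at the midpoint | $N$ |
| Worst shared slot | up to $N^2$ |
| Best shared slot | $N^{2/3}$ |
| Best $r$ shared slots | $N^{2/(r+2)}$ |
| One suitably personalized slot | $1$ |

Our contributions are the following.

- We give a formula for $\rho$ at every slot, an explicit optimal slot, and the optimal order for any fixed number of shared requests. We also treat a random placement of devices in the cycle (Theorems 1 and 2).
- We prove that $\rho$ governs the error, without assuming bounded gradients. The resulting drift term is tight, including its dependence on the condition number, and averaging the global models does not remove it (Theorems 3 and 4).
- We characterize the personalized slots that preserve the objective and construct optimal ones (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat shared and personalized slots. Section 6 gives a numerical example and Section 7 concludes. Proofs are in the Appendix.

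## 2 Related Work

**Asynchronous FL.** The analyses of FedAsync [3] and FedASMU [1, 2] assume bounded gradients and describe timing through a staleness bound. Mahran et al. [4] analyze cyclic schedules for asynchronous SGD, where the server adds gradients instead of mixing models. Temesgen et al. [5] learn when clients should upload and download.

**Bias of local and decentralized methods.** First-order expansions of the bias are known for FedAvg [6] and decentralized SGD [7]. The latter involves the pseudoinverse of a graph Laplacian, and Theorem 4(a) is its analogue here. Takezawa et al. [8] show that the whole spectrum of a topology matters. We borrow three tools: the frozen-gradient reference trajectory of Mishchenko et al. [9], the piecewise quadratics that turn disagreement into bias in [10], and the step normalization of [11].

**Nonreversible Markov chains.** The closest mathematical work is outside FL. Angel, Peres and Wilson [12] found that the spectral gap of a card shuffle depends on Diophantine approximation. Our $1/\rho$ is the singular-value gap of Chatterjee [13]. He obtained the exponent $2/(k+1)$ for $k$ random generators modulo a prime, and matching lower bounds on tori. For constant $\alpha$ and prime $m$, the upper bound on $\rho$ in Theorem 2 is essentially his. Our counting follows these works, but must hold for every $m$ and uniformly in $\alpha$. Accelerating a chain with a permutation is also a known idea [14].

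This literature leaves two gaps:

1. To our knowledge, no guarantee for the FedASMU update distinguishes one request slot from another.
2. It is not known whether personalized slots leave the objective unchanged.

## 3 System Model and Motivation

### 3.1 System Model

Devices are indexed by $i\in\mathbb Z_m$, with $m\ge3$. The objective is $F=\frac1m\sum_iF_i$, with minimizer $w^*$. For a family of vectors $u=(u_i)$, write $\|u\|_m^2=\frac1m\sum_i\|u_i\|^2$. Let $g_i=\nabla F_i(w^*)$, so that $\sum_ig_i=0$. The heterogeneity is $\zeta=\|g\|_m$.

Set $w_t=w_0$ for $t\le0$. Version $t\ge1$ of the global model is produced by device $i=t\bmod m$ in four steps.

1. The device starts from $y=w_{t-m}$, the version created by its previous upload.
2. It takes $K_{i0}$ SGD steps on $F_i$ with learning rate $\eta_i$.
3. For $j=1,\dots,r$ in turn, when $K_{ij}$ steps remain, it requests the global model and sets $y\leftarrow(1-\beta_j)y+\beta_jw_{t-d_{ij}}$, where $\beta_j\in(0,1)$.
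4. It uploads $y$, and the server sets $w_t=(1-\alpha)w_{t-1}+\alpha y$.

The *lags* $m=d_{i0}\ge d_{i1}\ge\dots\ge d_{ir}\ge1$ encode the slots. With evenly spaced uploads, $d_{ij}/m$ is the fraction of the job remaining at request $j$, up to rounding. The cases $r=0$ and $r=1$ are the mixing rules of FedAsync and FedASMU with their weights held fixed.

The starting model and the requested models enter the upload with weights
$$p_0=\prod_{l=1}^r(1-\beta_l),\qquad p_j=\beta_j\prod_{l>j}(1-\beta_l).$$
These sum to one. Every positive probability vector arises, by taking $\beta_j=p_j/(p_0+\dots+p_j)$. Throughout, we assume
$$1/m\le\alpha\le1/2,\qquad p_0\ge1/2,$$
so a device retains at least half of its work. Put
$$\gamma=(1-\alpha)/\alpha,\qquad N=m/\gamma .$$
Then $\gamma\ge1$, $1<N\le m$ and $\alpha m\le N\le2\alpha m$.

Slots are *shared* if $d_{ij}=d_j$ for all $i$. They are *balanced* if $i\mapsto i-d_{ij}$ is a permutation of $\mathbb Z_m$ for each $j$. Shared slots are balanced. The symbols $\asymp$ and $\lesssim$ hide constants depending only on $r$ and the $p_j$.

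### 3.2 Motivation

Suppose that each job contributes a gradient displacement $-\lambda g_i$, as it approximately does near $w^*$. A periodic run $w_t=w^*+u_{t\bmod m}$ then satisfies $Au=-\lambda g$, where
$$(Au)_i=\gamma(u_i-u_{i-1})+\sum_{j=1}^rp_j(u_i-u_{i-d_{ij}}).\tag{1}$$
For balanced slots, the rows and columns of $A$ sum to zero, and
$$\sum_i\langle u_i,(Au)_i\rangle=\frac\gamma2\sum_i\|u_i-u_{i-1}\|^2+\sum_{j=1}^r\frac{p_j}2\sum_i\|u_i-u_{i-d_{ij}}\|^2.\tag{2}$$
Hence $A$ is invertible on families with mean zero. Define
$$D=\|A^{-1}g\|_m,\qquad \rho=\|A^{-1}\|_{\rm op}.$$
Thus $D\le\rho\zeta$, with equality for the worst data. Section 4.3 shows that these quantities control the actual nonlinear iteration.

## 4 Timely Update Dissemination with Shared Slots

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For shared slots, $A$ is circulant, with eigenvectors $(e(ki/m))_i$ and eigenvalues
$$a_k=\gamma\big(1-e(-k/m)\big)+\sum_{j=1}^rp_j\big(1-e(-kd_j/m)\big).\tag{3}$$
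Therefore $\rho=\max_{1\le k\le m/2}|a_k|^{-1}$. Without requests, $\rho=1/(2\gamma\sin(\pi/m))\asymp N$.

### 4.1 Request Time Slot Selection

**Theorem 1.** For one shared request with lag $d$ and weight $\beta$, let $\theta=(d+\gamma/\beta)/m$. Then
$$\frac1\rho\asymp\min_{k\ge1}\Big(\operatorname{dist}(k\theta,\mathbb Z)+\frac{k^2}{N^2}\Big).\tag{4}$$
Moreover:

(a) The lag $d=\lceil mN^{-2/3}\rceil$ gives $\rho\asymp N^{2/3}$, the smallest possible order.

(b) If $d$ is within $J$ of a multiple of $m/q$, for an integer $1\le q<m$, then $\rho\ge m/(2\pi q(\gamma+J))$.

(c) Always $\rho\lesssim N^2$. This order is attained at $d=m-\gamma/\beta$ and at $d=m/2-\gamma/\beta$, whenever these are positive integers.

By (a), it is optimal to request when a fraction $N^{-2/3}$ of the job remains. By (b), the midpoint gains at most a constant factor, and choosing among $q$ evenly spaced epoch boundaries gains at most $O(q)$.

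Part (c) shows that a fresher model can be harmful. The server transports disagreement around the ring, and at these slots the request cancels that transport.

### 4.2 Multiple Requests

The factor $\rho$ corresponds to the worst placement of data along the cycle. Suppose instead that the losses are placed in a uniformly random order, drawn once. Then
$$\mathbb E D^2=\bar\rho^{\,2}\zeta^2,\qquad\text{where }\ \bar\rho^{\,2}=\frac1{m-1}\sum_{k=1}^{m-1}|a_k|^{-2}.\tag{5}$$
Let $V_0=N^2$, $V_1=N^{4/3}$, $V_2=N\log(2N)$, and $V_r=N$ for $r\ge3$.

**Theorem 2.** There is an absolute constant $c>0$ such that, for any $r$ shared lags and any admissible weights,
$$\rho\ge N^{2/(r+2)}/400,\qquad \bar\rho^{\,2}\ge c\,V_r/m .$$
Conversely, fix the weights $p_j$, attach an independent uniform lag in $\{1,\dots,m\}$ to each $j\ge1$, and make the requests in order of decreasing lag. With probability at least $0.9$,
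$$\rho\lesssim N^{2/(r+2)},\qquad\bar\rho^{\,2}\lesssim V_r/m .$$

Bounded $\rho$ thus requires $\Omega(\log N)$ shared requests. For constant $\alpha$, the effect also survives random placement. The optimal $\bar\rho^{\,2}$ then has order $m$, $m^{1/3}$, $\log m$ and $1$ with zero, one, two and three requests.

### 4.3 Convergence Analysis

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$.

**Assumption 2.** Conditionally on the past, each stochastic gradient is unbiased with variance at most $\sigma^2$.

**Assumption 3.** The retained step length $\lambda=\eta_i\sum_{j=0}^rp_jK_{ij}$ is the same on all devices. Also $\eta:=\max_i\eta_i\le1/L$ and $\mu\lambda\le1$.

Assumption 3 gives the devices equal influence even when they take different numbers of steps. The error after $R$ rounds is
$$\mathcal E_R=\frac1m\sum_{t=Rm+1}^{(R+1)m}\mathbb E\|w_t-w^*\|^2 .$$

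**Theorem 3.** Under Assumptions 1–3, for any balanced slots,
$$\mathcal E_R\le4\big(\|w_0-w^*\|^2+m\lambda^2D^2\big)e^{-\mu\lambda R/16}+128\,\kappa\lambda^2(D^2+\zeta^2)+\frac{16\eta\sigma^2}{\mu}.$$

We have not optimized the noise term. The next theorem shows that the drift term is tight. In it, $\lambda\to0$ means scaling the learning rates with everything else fixed.

**Theorem 4.** Let Assumptions 1–3 hold with $\sigma=0$. Then $\mathcal E_\infty=\lim_R\mathcal E_R$ exists, and the following hold.

(a) For balanced slots and every choice of losses, $\liminf_{\lambda\to0}\mathcal E_\infty/\lambda^2\ge D^2$.

(b) For shared slots with $\rho\ge100$, and any $\kappa\ge2$, there are losses with heterogeneity at most $\zeta$ such that, for all small $\lambda$,
$$\lim_{T\to\infty}\Big\|\frac1T\sum_{t=1}^Tw_t-w^*\Big\|^2\ge\frac{\kappa\lambda^2\rho^2\zeta^2}{400}.$$

(c) For shared slots and step counts $K_{ij}=K_j$, there is an instance with heterogeneity $\zeta$ and $\|w_0-w^*\|=\zeta/\mu$ such that, for every admissible learning rate and every $R\ge64$,
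$$\mathcal E_R\ge c\,\frac{\zeta^2}{\mu^2}\min\Big\{1,\frac{\rho^2}{R^2}\Big\},$$
where $c>0$ is absolute.

For comparison with (c), take $\sigma=0$, $\|w_0-w^*\|\le\zeta/\mu$ and $\lambda=16\log(mR^2)/(\mu R)$ in Theorem 3. This is admissible once $R\ge32\kappa\log(mR^2)$. Since $\rho\ge1/8$ (Appendix A.1), it gives
$$\mathcal E_R=O\Big(\frac{\kappa\rho^2\zeta^2\log^2(mR)}{\mu^2R^2}\Big).$$
With the best constant learning rate, the worst-case number of rounds needed for a small error $\varepsilon$ is therefore $\rho\zeta/(\mu\sqrt\varepsilon)$, up to $\sqrt\kappa$ and logarithmic factors.

## 5 Timely Update Dissemination with Personalized Slots

We now let each device choose its own slot, as FedASMU does. With one request, balance means that no two devices request the same version.

**Theorem 5.** Consider one request with weight $\beta$ and lags $d_i$, under Assumptions 1–3 with $\sigma=0$.

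(a) We have $\lim_{\lambda\to0}\mathcal E_\infty=0$ for all losses if and only if the slots are balanced.

(b) Draw a uniformly random $m$-cycle $\pi$ of $\mathbb Z_m$ once, and set $d_i\equiv i-\pi(i)\pmod m$. With probability tending to one as $m\to\infty$, these balanced slots satisfy $\rho\le4/\beta$ for all admissible $\alpha$ and $\beta$ simultaneously.

(c) Balanced slots satisfy $\rho\ge1/8$, whatever the number of requests.

One coordinated request therefore achieves what takes $\Omega(\log N)$ shared requests. The coordination is necessary. A collision between slots leaves an error that persists as the learning rate tends to zero, even though the step lengths have been equalized.

## 6 Numerical Example

Take $m=100$ and $\alpha=\beta=1/2$. Evaluating (3) gives the following values. They are not training measurements.

| Lag $d$ | no request | 98 | 50 | 48 | 10 | 5 |
|---|---|---|---|---|---|---|
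| $\rho$ | 15.9 | 169 | 7.96 | 42.3 | 2.87 | 4.57 |

Theorem 1(a) prescribes $d=5$. Delaying the midpoint request by two versions multiplies $\rho$ by more than five, which makes it worse than no request. The lags $98$ and $10$ use the same bandwidth and differ by a factor of about $59$.

## 7 Conclusion

Under cyclic arrivals, request slots determine a communication graph, and its smallest nonzero singular value determines client drift. One shared request changes the amplification from $N$ to between $N^{2/3}$ and $N^2$. One coordinated, personalized request makes it constant.

These results concern fixed weights and a fixed arrival order. They do not cover the random participation and unequal job durations in the experiments of [1]. A server weight of order $1/m$ also makes $N$ bounded, so in this model well-placed downloads and strong server damping are alternative remedies for the same effect.

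## References

[1] J. Jia, J. Liu, C. Huo, Y. Shen, Y. Zhou, H. Dai, D. Dou. Efficient federated learning with timely update dissemination. arXiv:2507.06031, 2025.

[2] J. Liu et al. FedASMU: Efficient asynchronous federated learning with dynamic staleness-aware model update. AAAI, 2024.

[3] C. Xie, S. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

[4] A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

[5] E. Temesgen, A. Ahmed, N. Lechamo, A. Anwar, M. Gini. Learning to sync at the edge: Client-side adaptive synchronization for federated learning. arXiv:2610.14268, 2026.

[6] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389, 2024.

[7] L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

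[8] Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

[9] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[10] B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.

[11] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[12] O. Angel, Y. Peres, D. B. Wilson. Card shuffling and Diophantine approximation. Ann. Appl. Probab. 18, 2008.

[13] S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

[14] S. Chatterjee, P. Diaconis. Speeding up Markov chains with deterministic jumps. Probab. Theory Related Fields 178, 2020.

[15] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, 2008.

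## Appendix

### A.1 Proof of Theorem 1

In A.1 and A.2, sums over $j$ run from $1$ to $r$, so $\sum_jp_j\le1/2$.

For any balanced slots, the family $u_i=e(i/m)$ has mean zero and satisfies $|(Au)_i|\le2\pi/N+1<8$. Hence $\rho\ge1/8$. This also proves Theorem 5(c).

**Lemma 1.** For an integer $k$ and reals $\delta_j\equiv kd_j/m\pmod1$, put
$$\Lambda=\frac kN+\sum_jp_j\delta_j,\qquad Q=\frac{k^2}{N^2}+\sum_jp_j\delta_j^2 .$$
Then $|a_k|\le20(|\Lambda|+Q)$. If $1\le k\le m/2$, all $|\delta_j|\le1/2$, and $|a_k|\le1$, then also $|\Lambda|+Q\le2|a_k|$.

*Proof.* Taylor's formula and $\gamma\ge1$ give
$$|a_k-2\pi\sqrt{-1}\,\Lambda|\le2\pi^2Q,\tag{6}$$
which proves the first claim.

For the second, $1-\cos2\pi\delta\ge8\delta^2$ on $[-\frac12,\frac12]$ gives $\sum_jp_j\delta_j^2\le|a_k|/8$. We also have $\sum_jp_j|1-e(-\delta_j)|^2\le2\operatorname{Re}a_k$. By Cauchy–Schwarz,
$$\frac{4k}N\le\gamma|1-e(-k/m)|\le|a_k|+\sum_jp_j|1-e(-\delta_j)|\le|a_k|+|a_k|^{1/2}\le2|a_k|^{1/2}.$$
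Thus $Q\le\frac38|a_k|$. Now (6) gives $|\Lambda|\le(\frac1{2\pi}+\frac{3\pi}8)|a_k|\le1.4|a_k|$. ∎

Let $W$ denote the minimum in (4). For one request, $\Lambda/\beta=\delta+k/(\beta N)\equiv k\theta\pmod1$.

First take $k\le m/2$ with $|a_k|=1/\rho$. If $|a_k|\le1$, Lemma 1 gives $\beta W\le2/\rho$. Otherwise $W\le3/2\le3/(2\rho)$.

Conversely, take $k$ attaining $W$. If $k\ge m$, then $W\ge1\ge1/(8\rho)$. Otherwise choose $\delta$ with $|\delta+k/(\beta N)|=\operatorname{dist}(k\theta,\mathbb Z)$. Then $|\Lambda|+Q\lesssim W$, so $1/\rho\le|a_k|\lesssim W$. This proves (4).

For (a), we have $N^{-2/3}\le\theta\le(2+1/\beta)N^{-2/3}$. If $k\le1/(2\theta)$, then $\operatorname{dist}(k\theta,\mathbb Z)=k\theta\ge N^{-2/3}$. For larger $k$, we have $k^2/N^2\ge1/(2\theta N)^2\gtrsim N^{-2/3}$. So $\rho\lesssim N^{2/3}$, and Theorem 2 supplies the lower bound.

For (b), equation (3) gives $|a_q|\le2\pi q(\gamma+J)/m$.

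For (c), always $W\ge N^{-2}$. The stated lags have $\theta\in\{1,\frac12\}$, so $k=2$ gives $W\le4N^{-2}$. ∎

### A.2 Proof of (5) and Theorem 2

Under a random order, $\mathbb E\langle g_i,g_{i'}\rangle$ equals $\zeta^2$ for $i=i'$ and $-\zeta^2/(m-1)$ otherwise. So each coefficient $\frac1m\sum_ig_ie(-ki/m)$ with $k\ne0$ has mean square $\zeta^2/(m-1)$. Parseval's identity gives (5). Write $Z=\sum_{k=1}^{m-1}|a_k|^{-2}$.

**Lower bounds.** Fix an integer $M\ge2$. Classify the integers $0\le k\le N/M$ by the cube of side $1/M$ that contains the vector of fractional parts $(\{kd_j/m\})_j$. Within one cube, the number $k/N+\sum_jp_j\{kd_j/m\}$ ranges over an interval of length less than $2/M$. Split that interval into $2M$ parts of length at most $M^{-2}$.

There are at most $2M^{r+1}$ classes, so one has more than $N/(2M^{r+2})$ elements. Subtract its least element from each of the others. The differences lie in $[1,m/2]$, and they admit representatives $\delta_j$ with $|\Lambda|\le M^{-2}$ and $Q\le\frac32M^{-2}$. By Lemma 1,
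$$\#\{1\le k\le m/2:\ |a_k|\le50/M^2\}>\frac N{2M^{r+2}}-1.\tag{7}$$

Take $M=\lfloor(N/2)^{1/(r+2)}\rfloor$. If $M\ge2$, then (7) gives $\rho\ge M^2/50\ge N^{2/(r+2)}/400$. Otherwise $N^{2/(r+2)}<8$, and $\rho\ge1/8$ suffices.

For $r\le1$, the bound on $Z$ follows from $Z\ge\rho^2$. For every $r$, we have $|a_k|\le8$ when $1\le k\le\min(N,m-1)$, so $Z\ge N/128$.

For $r=2$, the count in (7) is at least $N/(4M^4)$ whenever $M\le(N/4)^{1/4}$. Multiply by $M^4$ and sum over the powers of two $M\ge2$ in this range. By a geometric series, each $k$ contributes $O(|a_k|^{-2})$. Together with $Z\ge N/128$, this gives $Z\ge cN\log(2N)$.

**Upper bounds.** For $r=0$, use $|a_k|\ge4k/N$ for $k\le m/2$. Now let $r\ge1$ and $0<\varepsilon\le1$, and let $n(\varepsilon)$ count the $k\in[1,m/2]$ with $|a_k|\le\varepsilon^2$. By Lemma 1, such a $k$ satisfies
$$k\le2N\varepsilon,\qquad|\delta_j|\lesssim\varepsilon,\qquad|\Lambda|\le2\varepsilon^2 .$$

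For fixed $k\le2N\varepsilon$, the $\delta_j\in[-\frac12,\frac12)$ are independent and uniform on a grid of spacing $\gcd(k,m)/m\le2\varepsilon$. Given $\delta_1,\dots,\delta_{r-1}$, the condition on $\Lambda$ confines $\delta_r$ to an interval of length $4\varepsilon^2/p_r$. Hence
$$\Pr(|a_k|\le\varepsilon^2)\lesssim\varepsilon^{r-1}\big(\varepsilon^2+\gcd(k,m)/m\big).$$
The number $\tau(m)$ of divisors of $m$ is $O(m^{1/3})$, and $\sum_{k\le X}\gcd(k,m)\le X\tau(m)$. Since $N\le m$,
$$\mathbb E\,n(\varepsilon)\lesssim N\varepsilon^{r+2}+N^{1/3}\varepsilon^r.\tag{8}$$

Set $\varepsilon_0=sN^{-1/(r+2)}$ with $0<s\le1$. Because $r/(r+2)\ge1/3$, we have $\mathbb E\,n(\varepsilon_0)\lesssim s$. Fix $s$ small enough that $n(\varepsilon_0)=0$ with probability at least $0.95$. On this event, $\rho\le\varepsilon_0^{-2}$.

On the same event, the terms of $Z$ with $|a_k|\le1$ total at most $32\sum_\varepsilon\varepsilon^{-4}n(\varepsilon)$, summed over $\varepsilon=2^{-l}\in[\varepsilon_0,1]$. In this range $N^{1/3}\lesssim N\varepsilon^2$. By (8), the last sum has expectation $\lesssim N\sum_\varepsilon\varepsilon^{r-2}\lesssim V_r$. Markov's inequality bounds it by a constant times $V_r$ with probability at least $0.95$.

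The remaining terms satisfy $|a_k|\ge\max(1,4k/N-1)$ for $k\le m/2$, so they total $O(N)$. ∎

### A.3 Proof of Theorem 3

Put $h=\mu\lambda$. Since $p_0\ge1/2$, we have $\lambda\le\eta_iK_{i0}\le2\lambda$. In particular, $(1-\eta_i\mu)^{K_{i0}}\le e^{-h}$.

**Structure of a job.** Every local model in job $t$ has the form
$$y=\sum_{j=0}^rq_jw_{t-d_{ij}}-\eta_i\sum_l\omega_lG_l.\tag{9}$$
Here the $G_l$ are the gradients computed so far, $0\le\omega_l\le1$, and $q$ is a probability vector. Later merges multiply existing weights by at least $p_0$ in total, so $q_j\le2p_j$.

At the upload, $q=p$, and $\omega_l$ is the sum of the $p_j$ over the models received before step $l$. Hence $\eta_i\sum_l\omega_l=\lambda$. Let $[\varphi]_i$ denote the average of a function $\varphi$ over device $i$'s gradient evaluation points, with these final weights $\eta_i\omega_l/\lambda$.

The server update reads $(\gamma+1)w_t=\gamma w_{t-1}+y$. With exact gradients, an $m$-periodic sequence $\bar w$ is therefore a run if and only if
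$$(A\bar w)_i=-\lambda[\nabla F_i]_i\quad\text{for all }i.\tag{10}$$

**Lemma 2.** For a real sequence $x$ and $i=t\bmod m$, define
$$(\mathcal Tx)_t=\alpha\Big(\gamma x_{t-1}+p_0e^{-h}x_{t-m}+\sum_{j=1}^rp_jx_{t-d_{ij}}\Big).$$
Suppose that $x_t\le(\mathcal Tx)_t$ for $t\ge1$, and $x_t\le X$ for $-m<t\le0$, where $X\ge0$. Then $x_t\le Xe^{-ht/(16m)}$. The slots need not be balanced.

*Proof.* Let $s=h/(16m)$, and note that $p_0(1-e^{-h})\ge h/4$. The claim follows by induction from
$$\gamma e^s+(1-h/4)e^{sm}\le\gamma+h/8+(1-h/4)(1+h/8)\le\gamma+1=1/\alpha.\qquad∎$$

**Reference run.** Let $u=-\lambda A^{-1}g$. By the calculation giving (10), $z_t=w^*+u_{t\bmod m}$ is a run of the protocol in which every gradient of device $i$ is replaced by $g_i$. By (9), its local models $z$ satisfy
$$\|z-w^*\|^2\le b_i:=4\sum_{j=0}^rp_j\|u_{i-d_{ij}}\|^2+8\lambda^2\|g_i\|^2 .$$
By balance, the mean of the $b_i$ is $\lambda^2(4D^2+8\zeta^2)$.

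**One step.** Let $B(x,x')=F_i(x)-F_i(x')-\langle\nabla F_i(x'),x-x'\rangle$. Then
$$\langle\nabla F_i(y)-g_i,y-z\rangle=B(z,y)+B(y,w^*)-B(z,w^*).$$
Assumption 1 gives $B(z,y)\ge\frac\mu2\|y-z\|^2$, $B(z,w^*)\le\frac L2b_i$ and $\|\nabla F_i(y)-g_i\|^2\le2LB(y,w^*)$. Expanding the square and using $\eta_i\le1/L$, one step of the two runs satisfies
$$\mathbb E\|y^+-z^+\|^2\le(1-\eta_i\mu)\,\mathbb E\|y-z\|^2+\eta_i(Lb_i+\eta\sigma^2).$$

**Accumulation.** Let $E_t=\mathbb E\|w_t-z_t\|^2$. Applying convexity of the squared norm at every merge gives
$$E_t\le(\mathcal TE)_t+\alpha f_i,\qquad f_i=2\lambda(Lb_i+\eta\sigma^2).$$
Put $\nu=p_0(1-e^{-h})\ge h/4$. The periodic solution of the corresponding equality is $\bar E=(A+\nu I)^{-1}f$. It is nonnegative, because $A+\nu I$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries. The columns of $A$ sum to zero, so
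$$\frac1m\sum_i\bar E_i=\frac1{\nu m}\sum_if_i\le8\kappa\lambda^2(4D^2+8\zeta^2)+\frac{8\eta\sigma^2}\mu .$$
Apply Lemma 2 to $E_t-\bar E_{t\bmod m}$ with $X=2\|w_0-w^*\|^2+2m\lambda^2D^2$. Finally, average the inequality $\mathbb E\|w_t-w^*\|^2\le2E_t+2\|u_i\|^2$ over one round. ∎

### A.4 Proof of Theorem 4

An exact gradient step is $(1-\eta_i\mu)$-Lipschitz. Hence the distance $x_t$ between any two runs satisfies $x\le\mathcal Tx$. Applying Lemma 2 to the runs $(w_t)$ and $(w_{t+m})$ shows that $w_t$ converges geometrically to a periodic run $\bar w$. This holds for any slots, balanced or not, and gives $\mathcal E_\infty=\|\bar w-w^*\|_m^2$.

Below, the constants in $O(\lambda)$ and $O(\lambda^2)$ may depend on everything except $\lambda$.

**(a)** Theorem 3 gives $\bar w_i-w^*=O(\lambda)$. The same holds for all local models, by induction over the steps of a job. Thus $[\nabla F_i]_i=g_i+O(\lambda)$. Writing $\hat w$ for the mean of the $\bar w_i$, equation (10) yields
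$$\bar w_i=\hat w-\lambda(A^{-1}g)_i+O(\lambda^2).\tag{11}$$
The claim follows from $\|\bar w-w^*\|_m\ge\|\bar w-\hat w\|_m$.

**(b)** Choose $k$ with $|a_k|=1/\rho$. On $\mathbb R^2$, let
$$F_i(x,v)=\zeta x\cos\frac{2\pi ki}m+\frac\mu2(x^2+v^2)+\frac L8\Big[\Big(x-\frac v{\sqrt\kappa}\Big)_+^2+\Big(-x-\frac v{\sqrt\kappa}\Big)_+^2\Big].$$
The last term is convex and $L/2$-smooth, so Assumption 1 holds for $\kappa\ge2$. The minimizer of $F$ is $0$, and $g_i=(\zeta\cos(2\pi ki/m),0)$. Differentiation gives
$$-\partial_vF_i\ge\frac\mu4\big(\sqrt\kappa\,|x|-5v\big).$$
Summing (10) over $i$ gives $\sum_i[\partial_vF_i]_i=0$. Therefore
$$\frac1m\sum_i[v]_i\ge\frac{\sqrt\kappa}5\cdot\frac1m\sum_i[\,|x|\,]_i.\tag{12}$$
By (9) and (11), every local $v$-coordinate equals $\hat v+O(\lambda^2)$. So the left side of (12) is $\hat v+O(\lambda^2)$.

For the right side, (11) gives
$$\bar x_i=\hat x-\lambda\zeta\operatorname{Re}\big(e(ki/m)/a_k\big)+O(\lambda^2).$$
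The mean of $|\bar x_i|$ is at least the modulus of the $k$-th Fourier coefficient, hence at least $\lambda\zeta\rho/2-O(\lambda^2)$. For the weights in (9), Cauchy–Schwarz and $q_j\le2p_j$ give
$$\sum_jq_j|1-e(-kd_j/m)|\le(4\operatorname{Re}a_k)^{1/2}\le2/\sqrt\rho .$$
So every local $x$-coordinate of device $i$ is within $\lambda\zeta(2\sqrt\rho+2)+O(\lambda^2)$ of $\bar x_i$. Substituting in (12),
$$\hat v\ge\frac{\sqrt\kappa}5\lambda\zeta\Big(\frac\rho2-2\sqrt\rho-2\Big)-O(\lambda^2).$$
For $\rho\ge100$ and small $\lambda$, this is at least $\sqrt\kappa\lambda\zeta\rho/20$. The time average of $w_t$ converges to $\hat w$, which proves (b).

**(c)** With the same $k$, define on $\mathbb C\times\mathbb R\cong\mathbb R^3$
$$F_i(x,v)=\frac\mu2\Big(\big|x-\tfrac\zeta\mu e(ki/m)\big|^2+v^2\Big),\qquad w_0=(0,\zeta/\mu).$$
Then $w^*=0$ and $\|g_i\|=\zeta$. Let $c_j=(1-\eta\mu)^{K_j}$ and $H=\sum_{j=0}^rp_j(1-c_j)$, so that $h/4\le H\le h$. The $x$-coordinate obeys
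$$(\gamma+1)x_t=\gamma x_{t-1}+\sum_{j=0}^rp_jc_jx_{t-d_j}+H\tfrac\zeta\mu e(kt/m).$$
The $v$-coordinate obeys the same recursion without the last term.

*Case $hR\ge16$.* The periodic solution is $Xe(kt/m)$, where
$$X\Big(a_k+\sum_{j=0}^rp_j(1-c_j)e(-kd_j/m)\Big)=H\zeta/\mu .$$
Since $H\ge4/R$,
$$|X|\ge\frac\zeta\mu\cdot\frac{H\rho}{1+H\rho}\ge\frac\zeta{2\mu}\min\{1,\rho/R\}.$$
Lemma 2, applied to $|x_t-Xe(kt/m)|$, gives $|x_t|\ge(1-e^{-1})|X|$ for $t\ge Rm$.

*Case $hR<16$.* Now $h<1/4$ and $c_0\ge1-2h\ge1/2$. With $s=4h/m$,
$$\gamma e^s+\sum_{j=0}^rp_jc_je^{sd_j}\ge\gamma+1-H+p_0c_0(e^{4h}-1)\ge\gamma+1 .$$
Induction gives $v_t\ge v_0e^{-s(t+m)}$. For $t\le(R+1)m$, this is at least $e^{-66}\zeta/\mu$.

Both cases give the stated bound. ∎

### A.5 Proof of Theorem 5

**(a)** Balance suffices by Theorem 3. Suppose that the slots are unbalanced.

The matrix $-A$ generates an irreducible Markov chain, since it contains the directed ring. Its kernel therefore consists of the constants, and there is a probability vector $\xi$ with $\xi^{\mathsf T}A=0$. Column $l$ of $A$ sums to $\beta(1-\#\{i:i-d_i\equiv l\})$. This is nonzero for some $l$, so $\xi$ is not uniform.

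Let $b_i=\xi_i-1/m$ and $F_i(w)=\frac\mu2(w-b_i)^2$, and start at $w_0=w^*=0$. All models remain in $[-1,1]$, so (10) gives $A\bar w=O(\lambda)$. Hence all global and local models of the periodic run equal $\hat w+O(\lambda)$. Multiplying (10) by $\xi^{\mathsf T}$ gives
$$\hat w=\sum_i\xi_ib_i+O(\lambda)=\sum_ib_i^2+O(\lambda).$$
Thus $\mathcal E_\infty\to(\sum_ib_i^2)^2>0$ as $\lambda\to0$.

**(b)** We use Friedman's theorem for random Hamilton cycles [15, Theorem 1.2], in degree four. Let $S$ and $P$ be the permutation matrices of two independent uniform $m$-cycles. For every fixed $\epsilon>0$, with probability tending to one, the second largest eigenvalue of $S+S^{\mathsf T}+P+P^{\mathsf T}$ is at most $2\sqrt3+\epsilon$.

Relabeling the vertices preserves both the spectrum and the law of $P$. We may therefore take $S$ to be the cyclic shift and $P$ the matrix of $\pi$. Since $2\sqrt3<3.5$ and $\gamma\ge\beta$, equation (2) gives, for every real $u$ with mean zero,
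$$u^{\mathsf T}Au\ge\frac\beta2\,u^{\mathsf T}\big(4I-S-S^{\mathsf T}-P-P^{\mathsf T}\big)u\ge\frac\beta4\|u\|^2 .$$
Thus $\|Au\|\ge\frac\beta4\|u\|$, which is $\rho\le4/\beta$. The event used does not depend on $\alpha$ or $\beta$.

**(c)** This was shown at the start of A.1. ∎
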